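# Sharp Convergence Thresholds for the Extended Nonmonotone Trust-region Method with Positive Definite Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the trust-region method of Kimiaei, Esmaeili & Rahpeymaii [10], whose nonmonotone weight $\eta_k|f_{l(k)}/f_k|$ may exceed one. Its published global convergence theorems are false, and we determine what can replace them. Assume an $L$-Lipschitz gradient, bounded matrices $B_k\succeq bI$, and exact or truncated conjugate gradient steps. Let $\kappa=L/b>2$, $f(x_0)>0$ and $\nu=\inf f/f(x_0)\ge0$. Under a mild condition on the radius factors, a constant parameter $\eta$ guarantees convergence if and only if

$$\eta<\Big(1+\frac{\mu_1}{\kappa-2}\Big)\Big(\nu+\frac{1-\nu}{(\kappa-1)^2}\Big),$$

where $\mu_1$ is the acceptance constant. Just below this threshold we find the exact local worst-case rate for Polyak–Łojasiewicz functions with $\nu=0$, when the permitted bound on $B_k$ is large enough. With exact Hessians and the published parameters, the critical condition number for strongly convex functions with minimum value zero is $2.41423\ldots$. Letting $\eta_k\to0$ restores convergence for nonnegative objectives, but no prescribed positive sequence does so for objectives that change sign. Finally, the published limited memory BFGS version, started with $B_0=1$, fails on a smooth strongly convex function of one variable from a set of initial points of density $49.5\%$.

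**Keywords:** Unconstrained optimization, Trust-region framework, Nonmonotone technique, Counterexample, Worst-case rate.

**2010 Mathematics subject classification:** 90C30, 90C26, 65K05.

## 1. Introduction

We are concerned with the problem

$$\min_{x\in\mathbb R^n} f(x),\tag{1.1}$$

where $f$ is smooth and $f_*:=\inf f$ is finite. Write $f_k:=f(x_k)$ and $g_k:=\nabla f(x_k)$. Given a symmetric matrix $B_k$ and a radius $\delta_k$, a trust-region method obtains its trial step $d_k$ from the subproblem

$$\min\ m_k(x_k+d):=f_k+g_k^Td+\tfrac12d^TB_kd\quad\text{s.t. }\|d\|\le\delta_k.\tag{1.2}$$

The classical method judges this step by

$$r_k:=\frac{f_k-f(x_k+d_k)}{p_k},\qquad p_k:=m_k(x_k)-m_k(x_k+d_k).$$

Nonmonotone methods put a larger reference value in place of $f_k$. Grippo et al. [9] used, in a line search,

$$f_{l(k)}:=\max_{0\le j\le n(k)}f_{k-j},\qquad n(0)=0,\quad 0\le n(k)\le\min\{n(k-1)+1,N\},\tag{1.3}$$

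and Deng et al. [5] carried the idea to trust regions. Ahookhosh & Amini [1] took a convex combination of $f_k$ and $f_{l(k)}$. Kimiaei et al. [10] multiplied the weight of that combination by $|f_{l(k)}/f_k|$, so that the reference value can exceed $f_{l(k)}$. Theorems 3.8 and 3.9 of [10] assert that the gradients still tend to zero.

The general theory does not decide this question. Grapiglia & Sachs [8] treat line searches in which the permitted increases tend to zero on average, which covers reference values between $f_k$ and $f_{l(k)}$. The recent frameworks of Qian et al. [12] and Liu et al. [11] assume $f_{k+1}\le f_{l(k)}$. Neither property is known in advance for the rule of [10].

In this paper we obtain the following results, with $\kappa$ and $\nu$ as in the abstract.

- For uniformly positive definite models and radius factors with $\gamma_2\gamma_3^N\ge1$, we find exactly which triples $(\eta,\kappa,\nu)$ guarantee convergence (Theorem 3.6). The positive half needs no convexity, while the negative half uses convex quadratics.
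- For $f_*=0$, under a Polyak–Łojasiewicz inequality, we give a local linear rate. It is attained near the threshold when the bound on $B_k$ is large enough (Theorem 3.7).
- For $\nu\ge0$ and the parameters of [10], exact Hessians do not improve the threshold (Theorem 4.1).
- The condition $\eta_k\to0$ suffices when $f\ge0$ (Theorem 3.4). When $f$ changes sign, no prescribed positive sequence suffices, even with exact Hessians (Theorem 4.2).
- The quasi-Newton version tested in [10] can fail from almost half of all initial points (Theorem 4.3).

Cycles are an established means of disproving convergence, see [7]. The closest example is that of Burdakov et al. [2], in which the secant method without any safeguard has a four-cycle on a strongly convex function. Attracting secant four-cycles appear in [6]. Theorem 4.3 uses the cycle of [2], and adds a large basin and the verification of the trust-region tests. To our knowledge, the thresholds and the rate are new.

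Section 2 recalls the algorithm. Section 3 derives the threshold and the rate, Section 4 treats Newton and quasi-Newton matrices, and Section 5 concludes.

## 2. Motivation and Algorithmic Structure

For parameters $\eta_k\in[0,1]$, the rule of [10] is

$$\widehat R_k:=f_k+\widehat\eta_k(f_{l(k)}-f_k),\qquad
\widehat\eta_k:=\begin{cases}\eta_k|f_{l(k)}/f_k|,&f_k\ne0,\\ \eta_k,&f_k=0,\end{cases}\tag{2.1}$$

$$\widehat r_k:=\frac{\widehat R_k-f(x_k+d_k)}{p_k}.\tag{2.2}$$

Thus $\widehat r_k\ge r_k$. When $f_k>0$, the value $\widehat R_k$ is nondecreasing in both $\eta_k$ and $f_{l(k)}$. Three observations guide the analysis.

- A step that raises $f$ has a predicted reduction at least proportional to the rise. The test charges for that reduction, so weights slightly above one are harmless.
- One step multiplies $f-f_*$ by at most a fixed factor. If $f\ge0$ and the quotient in (2.1) is very large, the step cannot get back to $f_{l(k)}$.
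- If $f$ changes sign, the quotient is singular on a level set where the gradient need not be small.

**Algorithm 1** (NMTRN of [10])

**(S.0)** Choose $x_0$, $B_0$, $\delta_0>0$, $N\ge1$, $0<\mu_1\le\mu_2\le\mu_3<1$ and $0<\gamma_1\le\gamma_2<1\le\gamma_3$. Put $k:=0$.

**(S.1)** Stop if $g_k=0$.

**(S.2)** Compute $d_k$ from (1.2), and $\widehat r_k$ from (1.3), (2.1) and (2.2).

**(S.3)** If $\widehat r_k\ge\mu_1$, accept the step: $x_{k+1}:=x_k+d_k$. Otherwise $x_{k+1}:=x_k$.

**(S.4)** Put

$$\delta_{k+1}:=\begin{cases}\gamma_1\delta_k,&\widehat r_k<\mu_1,\\ \gamma_2\delta_k,&\mu_1\le\widehat r_k<\mu_2,\\ \delta_k,&\mu_2\le\widehat r_k<\mu_3,\\ \min\{\gamma_3\delta_k,\delta_0\},&\widehat r_k\ge\mu_3.\end{cases}$$

**(S.5)** Choose $B_{k+1}$, $n(k+1)$ and $\eta_{k+1}$, increase $k$, and return to (S.1).

In [10] the matrices come from a quasi-Newton formula, but the analysis there uses no property of the formula and also admits exact Hessians. We consider general matrices first.

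A run *converges* if it stops or $\|g_k\|\to0$. It *fails* if it is infinite and $\inf_k\|g_k\|>0$. Since $\eta_0$ has no effect, conditions on $\eta_k$ refer to $k\ge1$.

All our examples have $n=1$, use $n(k)=\min\{k,N\}$, and solve (1.2) exactly. The substitution

$$(f,x_0,\delta_0)\mapsto\big(t^2f(\cdot/t),\,tx_0,\,t\delta_0\big),\qquad t>0,\tag{2.3}$$

maps runs to runs with the same $B_k$, $\eta_k$ and ratios. Hence an example for one value of $\delta_0$ gives an example for every value.

## 3. Convergence Theory

We use the following assumptions, in which all constants are positive.

**(H0)** $p_k\ge\beta\|g_k\|\min\{\delta_k,\|g_k\|/\|B_k\|\}$.

**(H1)** $f\in\mathcal C^2$, $f_*>-\infty$, and $\|\nabla^2f\|\le L$ on $\mathbb R^n$.

**(H2)** $\|B_k\|\le M$.

**(H3)** $\|d_k\|\le\sigma\|g_k\|$.

**(H4)** $B_k\succeq bI$ with $b\le L$, and $d_k^T(g_k+B_kd_k)\le0$.

Assumptions (H0)–(H3) are those of [10], with (H1) strengthened. Under (H4) we put $\kappa:=L/b$, and (H3) holds with $\sigma=1/b$.

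For positive definite $B_k$, exact steps and Steihaug–Toint steps [4, 13] satisfy (H0) with $\beta=1/2$. They also satisfy the last inequality of (H4). For an exact step, $g_k+B_kd_k$ is a nonpositive multiple of $d_k$. For a Steihaug–Toint step, the convex function $d\mapsto d^T(g_k+B_kd)$ vanishes at all conjugate gradient iterates, so it is nonpositive on the segments joining them.

In convergence proofs we may assume that the run is infinite, so that $g_k\ne0$ and $f_k>f_*$. Assumptions (H0)–(H3) give the standard estimates

$$\|g_k\|^2\le2L(f_k-f_*),\qquad |f(x_k+d_k)-f_k+p_k|\le\tfrac{L+M}2\|d_k\|^2,\tag{3.1}$$

$$\beta_1\|g_k\|\|d_k\|\le p_k\le C(f_k-f_*),\tag{3.2}$$

where $\beta_1:=\beta\min\{1,1/(\sigma M)\}$ and $C:=L(2\sigma+M\sigma^2)$. With $c_1:=\min\{1/M,\,2\beta(1-\mu_2)/(L+M)\}$, (H0) and (3.1) also give

$$\delta_k\le c_1\|g_k\|\ \Longrightarrow\ r_k\ge\mu_2\ \Longrightarrow\ f_{k+1}<f_k\ \text{ and }\ \delta_{k+1}\ge\delta_k.\tag{3.3}$$

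**Lemma 3.1.** *Suppose that (H0)–(H3) hold.*

*(a) There are $\rho>0$ and $Q>1$ such that, for all $k$,*

$$f(x_k+d_k)-f_k\le\rho p_k,\qquad f(x_k+d_k)-f_*\le Q(f_k-f_*).\tag{3.4}$$

*(b) If (H4) holds, then $f(x_k+d_k)-f_k\le(\kappa-2)p_k$. If also $\kappa>2$, then (3.4) holds with $\rho=\kappa-2$ and $Q=(\kappa-1)^2$.*

*Proof.* (a) By (H3) and (3.2), $\|d_k\|^2\le\sigma p_k/\beta_1$. Hence (3.1) and (3.2) allow $\rho=(L+M)\sigma/(2\beta_1)$ and $Q=1+\rho C$.

(b) Let $a:=-g_k^Td_k$ and $s:=d_k^TB_kd_k$. Then $b\|d_k\|^2\le s\le a$ and $p_k=a-s/2\ge s/2$. Therefore

$$f(x_k+d_k)-f_k\le-a+\frac{\kappa s}2=-p_k+(\kappa-1)\frac s2\le(\kappa-2)p_k.$$

Moreover, $p_k\le\|g_k\|^2/(2b)\le\kappa(f_k-f_*)$, and $1+\kappa(\kappa-2)=(\kappa-1)^2$. □

The next lemma combines the backward argument of Grippo et al. [9] with the classical argument of Thomas [14]. A bound like the first one in (3.4) is used in a similar way in [11, Lemma 3.9].

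**Lemma 3.2.** *Suppose that (H0)–(H3) hold and that, for some $c>0$, all sufficiently late accepted steps satisfy*

$$f_{k+1}\le f_{l(k)}-cp_k.\tag{3.5}$$

*Then the run converges.*

*Proof.* Let $\phi_i$ be the function value after $i$ accepted steps, and let $P_i$ be the predicted reduction of the next accepted step. Put

$$\Phi_i:=\max\{\phi_j:\max\{0,i-N\}\le j\le i\}.$$

We first show that $\sum P_i<\infty$, for which we may assume that infinitely many steps are accepted.

For large $i$, (3.5) gives $\phi_{i+1}\le\Phi_i-cP_i$, so $\Phi_i$ is eventually nonincreasing. Fix a large $i$ and put $E_t:=\Phi_i-\phi_t\ge0$ for $t\ge i$. Then

$$cP_t\le E_{t+1},\qquad E_t\le E_{t+1}+\rho P_t\le(1+\rho/c)E_{t+1}.$$

Some $t\in[i+1,i+N+1]$ has $\phi_t=\Phi_{i+N+1}$. Consequently

$$cP_i\le(1+\rho/c)^N(\Phi_i-\Phi_{i+N+1}),$$

and the right side is summable.

If $\|g_k\|\ge\epsilon>0$ for all $k$, then (3.3) gives $\delta_k\ge\min\{\delta_0,\gamma_1c_1\epsilon\}$. Infinitely many steps are then accepted, and (H0) bounds $P_i$ away from zero, which is impossible. Thus $\liminf\|g_k\|=0$.

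Finally, suppose that $\|g_k\|\ge2\epsilon$ for infinitely many $k$. For such a $k$, let $k'>k$ be the first index with $\|g_{k'}\|<\epsilon$. By (3.2),

$$\epsilon\le L\|x_{k'}-x_k\|\le\frac L{\beta_1\epsilon}\sum_{j\ge k,\ j\text{ accepted}}p_j .$$

The right side tends to zero, a contradiction. □

**Lemma 3.3.** *Suppose that (H0)–(H3) and (3.4) hold and that $f_*\ge0$. Put $\theta:=1+\mu_1/\rho$, and let $\nu\in[0,1)$ and $\eta$ satisfy*

$$\eta<\theta\Big(\nu+\frac{1-\nu}Q\Big).$$

*Then there is $c>0$ such that (3.5) holds at every accepted step with $\eta_k\le\eta$ and $\nu f_{l(k)}\le f_*$.*

*Proof.* Choose $Q'>Q$ and $w\in(1,\theta)$ with $\eta\le w(\nu+(1-\nu)/Q')$. There are two cases.

*Case 1:* $f_{l(k)}-f_*\ge Q'(f_k-f_*)$. By (3.4) and (3.2),

$$f_{l(k)}-f_{k+1}\ge(Q'-Q)(f_k-f_*)\ge\frac{Q'-Q}Cp_k.$$

*Case 2:* $f_{l(k)}-f_*<Q'(f_k-f_*)$. Then

$$\frac{f_k}{f_{l(k)}}\ge\frac1{Q'}+\Big(1-\frac1{Q'}\Big)\frac{f_*}{f_{l(k)}}\ge\nu+\frac{1-\nu}{Q'},$$

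so $\widehat\eta_k\le w$. The change $u:=f_{k+1}-f_k$ therefore satisfies both

$$u\le w(f_{l(k)}-f_k)-\mu_1p_k\qquad\text{and}\qquad u\le\rho p_k.$$

Adding these inequalities with weights $1/w$ and $1-1/w$ gives

$$f_{k+1}\le f_{l(k)}-\frac{\rho(\theta-w)}wp_k.\qquad\square$$

We can now state a valid replacement for Theorem 3.9 of [10].

**Theorem 3.4.** *Suppose that (H0)–(H3) hold. The run converges in each of the following cases:*

*(a) $f_0\le0$;*

*(b) $f_*>0$ and $\eta_k\le f_*/f_0$ for all $k$;*

*(c) $f_*\ge0$ and $\eta_k\to0$.*

*Proof.* In (a) and (b), the inequality $f_{l(k)}\le f_0$ implies $\widehat\eta_k\le1$. An accepted step then satisfies (3.5) with $c=\mu_1$, so $f_{l(k)}\le f_0$ persists by induction. In (c), Lemma 3.3 with $\nu=0$ applies for all large $k$. In each case Lemma 3.2 finishes the proof. □

For the rest of the paper, when $\kappa>2$ we take $\rho=\kappa-2$, $Q=(\kappa-1)^2$ and $\theta=1+\mu_1/\rho$. The following run attains both inequalities in (3.4) at the same step.

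**Lemma 3.5.** *Let $\kappa>2$, $\gamma_2\gamma_3^N\ge1$, $q>1$ and $f(x)=\frac L2x^2+f_*$. Suppose that $0<\kappa|x_j|\le\gamma_2\delta_0\le\delta_j$. Put $k:=j+N$, and use*

$$B_j=\dots=B_{k-1}=\frac L{1-q^{-1/(2N)}},\qquad B_k=b.$$

*Then steps $j,\dots,k-1$ are accepted and $f_{l(k)}=f_j=f_*+q(f_k-f_*)$. Step $k$ is accepted if*

$$\widehat\eta_k(q-1)\ge\theta(Q-1),\tag{3.6}$$

*and in that case $x_{k+1}=-\sqrt{Q/q}\,x_j$ and $\delta_{k+1}\ge\gamma_2\delta_0$.*

*Proof.* All the unconstrained model steps have length at most $\kappa|x_j|$. Each of the first $N$ multiplies $x$ by $s:=q^{-1/(2N)}$ and has classical ratio $1+s>1$. Thus these steps are feasible and accepted, and $\delta_k=\delta_0$.

Step $k$ multiplies $x$ by $1-\kappa$ and has $p_k=\kappa(f_k-f_*)$. Hence

$$\widehat r_k=\frac{\widehat\eta_k(q-1)-(Q-1)}\kappa .$$

Since $\theta(Q-1)=Q-1+\mu_1\kappa$, condition (3.6) says that $\widehat r_k\ge\mu_1$. □

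Theorem 3.4(a) settles the case $f_0\le0$. For $f_0>0$ put $\nu:=f_*/f_0<1$, and define

$$\eta_*(\kappa,\nu):=\begin{cases}+\infty,&\kappa<2,\ \text{ or }\ \kappa=2\text{ and }\nu\ge0,\\[2pt] 0,&\kappa\ge2\text{ and }\nu<0,\\[2pt] \Big(1+\dfrac{\mu_1}{\kappa-2}\Big)\Big(\nu+\dfrac{1-\nu}{(\kappa-1)^2}\Big),&\kappa>2\text{ and }\nu\ge0.\end{cases}\tag{3.7}$$

**Theorem 3.6.** *Let $\kappa\ge1$, $\nu<1$ and $\eta\in(0,1]$. Consider the runs that satisfy (H0)–(H4) with $L/b=\kappa$, $f_0>0$ and $f_*/f_0=\nu$.*

*(a) If $\eta<\eta_*(\kappa,\nu)$, then every such run with $\eta_k\le\eta$ converges.*

*(b) If $\eta\ge\eta_*(\kappa,\nu)$ and $\gamma_2\gamma_3^N\ge1$, then some such run with $\eta_k\equiv\eta$ fails on a strongly convex quadratic.*

*Proof.* (a) If $\kappa<2$, Lemma 3.1(b) gives (3.5) with $c=2-\kappa$. If $\kappa>2$, then $\nu\ge0$. By Lemma 3.3 and induction, $f_{l(k)}\le f_0$ for all $k$ and (3.5) holds at every accepted step. In both cases Lemma 3.2 applies. The case $\kappa=2$, $\nu\ge0$ follows by slightly increasing $L$, because $\eta_*(\kappa,\nu)\to\infty$ as $\kappa\downarrow2$.

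(b) *Case 1:* $\nu\ge0$, so that $\kappa>2$. In Lemma 3.5 take $q=Q$ and $0<x_0\le\gamma_2\delta_0/\kappa$, and choose $f_*\ge0$ with $f_*/f_0=\nu$. At $k=N$,

$$\widehat\eta_k=\frac\eta{\nu+(1-\nu)/Q}\ge\theta.$$

Thus (3.6) holds and $x_{N+1}=-x_0$. Repeating the construction gives a periodic sequence of nonzero iterates.

*Case 2:* $\nu<0$, so that $\kappa\ge2$. Take $f(x)=x^2-1$, $L=2$, $b=2/\kappa$ and $x_0=\sqrt{1-1/\nu}$. By (2.3) we may assume $\delta_0=2x_0$. For $k\ge1$, choose values and points with

$$0<f_k\le\min\Big\{\frac{f_{k-1}}2,\frac{\eta f_{k-1}^2}{4x_0^2}\Big\},\qquad x_k=(-1)^{k-1}\sqrt{1+f_k}.$$

The matrices $B_k=2x_k/(x_k-x_{k+1})$ produce these points. They satisfy $B_0>2$ and $1<B_k<2$ for $k\ge1$. The first step has $r_0>1$. For $k\ge1$,

$$\widehat R_k-f_{k+1}\ge\frac{\eta f_{k-1}^2}{2f_k}\ge2x_0^2\ge x_k(x_k-x_{k+1})=p_k.$$

Hence every step is accepted, the radius remains $\delta_0$, and $|g_k|>2$. □

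For $\nu\ge0$, the threshold decreases to $\nu$ as $\kappa\to\infty$. Consequently the constant $f_*/f_0$ in Theorem 3.4(b) cannot be increased.

We next determine the speed of convergence just below the threshold when $f_*=0$. For $\kappa>2$ and $\eta>0$, define

$$q_*:=\frac12+\sqrt{\frac14+\frac{\kappa(\kappa-2+\mu_1)}\eta},\qquad\Lambda:=\frac{(\kappa-1)^2}{q_*}.$$

Then $\eta q_*(q_*-1)=\theta(Q-1)$. Thus $\Lambda$ increases with $\eta$ and equals one at $\eta_*:=\eta_*(\kappa,0)=\theta/Q$.

**Theorem 3.7.** *Fix $b,L,M,\beta$ with $\kappa>2$ and $\eta_*\le1$. Consider the runs that satisfy (H0)–(H4) with $\sigma=1/b$, have $\eta_k\equiv\eta\in(0,\eta_*)$, and for which*

$$f_*=0,\qquad\|\nabla f\|^2\ge2bf,\qquad f_0\le b\delta_0^2.$$

*Let $\phi_i$ be the function value after $i$ accepted steps.*

*(a) There is $\Lambda_0<1$, independent of $f$, $n$, $N$ and $\eta$, such that*

$$\phi_i\le\max\{\Lambda,\Lambda_0\}^{\lceil i/(N+1)\rceil}f_0.$$

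*(b) If $\gamma_2\gamma_3^N\ge1$, $\beta\le1/2$ and $M\ge L/(1-Q^{-1/(2N)})$, then one of these runs has $\phi_{j(N+1)}=\Lambda^jf_0>0$ for all $j$.*

*Proof.* (a) We first bound $p_k/f_k$ from below. Put $z_k:=\sqrt{f_k}/\delta_k$ and $Z:=1/(c_1\sqrt{2b})$. If $z_k\ge Z$, then $\delta_k\le c_1\|g_k\|$, and (3.3) gives $z_{k+1}\le z_k$. Otherwise (3.4) gives $z_{k+1}\le\kappa Z/\gamma_1$. Hence

$$z_k\le\max\{\sqrt b,\ \kappa Z/\gamma_1\}\quad\text{for all }k.$$

By (H0), $p_k\ge t_0f_k$ for some $t_0\in(0,1]$ independent of $f$, $n$, $N$ and $\eta$.

Choose $q_0\in(1,Q)$ with $q_0(q_0-1)\le\mu_1t_0/2$. At an accepted step put $q:=f_{l(k)}/f_k$, so that

$$f_{k+1}-f_k\le\eta q(q-1)f_k-\mu_1p_k.\tag{3.8}$$

*Case 1:* $q\le q_0$. Then (3.8) gives $f_{k+1}\le(1-\mu_1t_0/2)f_{l(k)}$.

*Case 2:* $q\ge q_*$. Then $f_{k+1}\le Qf_k\le\Lambda f_{l(k)}$.

*Case 3:* $q_0<q<q_*$. Substituting $p_k\ge(f_{k+1}-f_k)/\rho$ in (3.8) gives

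$$\frac{f_{k+1}}{f_{l(k)}}\le\frac1q+\frac\eta\theta(q-1).$$

The right side is convex in $q$ and equals $\Lambda$ at $q_*$. At $q_0$ it is at most

$$\Lambda_1:=1-(q_0-1)\Big(\frac1{q_0}-\frac1Q\Big)<1.$$

With $\Lambda_0:=\max\{\Lambda_1,1-\mu_1t_0/2\}$, the three cases give $\phi_{i+1}\le\max\{\Lambda,\Lambda_0\}\Phi_i$, where $\Phi_i$ is as in Lemma 3.2. The claim follows by induction.

(b) Apply Lemma 3.5 repeatedly with $f_*=0$, $q=q_*>Q$ and $0<x_0\le\gamma_2\delta_0/\kappa$. Condition (3.6) holds with equality, and every block of $N+1$ steps multiplies $f$ by $\Lambda$. The matrices lie in $[b,M]$, and the remaining assumptions are immediate. □

Under the conditions of (b), the factor $\Lambda^{1/(N+1)}$ is therefore the exact worst-case rate per accepted step for all $\eta$ sufficiently close to $\eta_*$ from below. As $\eta\uparrow\eta_*$, the worst-case number of accepted steps per factor $e$ of reduction grows like

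$$\frac{N+1}{\log(1/\Lambda)}\sim(N+1)\,\frac{2Q-1}{Q-1}\,\frac{\eta_*}{\eta_*-\eta}.$$

## 4. Examples with Newton and Quasi-Newton Matrices

The matrices in Section 3 were chosen freely. We now show that the failures persist for the matrices used in practice. The experiments of [10] take

$$\mu_1=10^{-5},\ \ \mu_2=0.2,\ \ \mu_3=0.8,\ \ \gamma_1=0.25,\ \ \gamma_2=0.5,\ \ \gamma_3=2,\ \ \delta_0=10,\ \ N=10,\tag{4.1}$$

$$\eta_0=0.2,\qquad\eta_k=\begin{cases}\frac23\eta_{k-1}+0.01,&\|g_k\|\le10^{-2},\\ \max\{0.99\eta_{k-1},0.5\},&\text{otherwise.}\end{cases}\tag{4.2}$$

Thus $\eta_k\le1/2$ always, with equality whenever $k\ge1$ and $\|g_k\|>10^{-2}$.

**Theorem 4.1.** *Let $\kappa>2$, $\nu\in[0,1)$ and $\eta_*(\kappa,\nu)<\eta\le1$. Suppose that*

$$N\ge2,\qquad\gamma_2\gamma_3\ge1,\qquad\mu_2<1-1/Q,\qquad\mu_3<Q(\kappa-2).\tag{4.3}$$

*Then there are $f\in\mathcal C^\infty(\mathbb R)$ with $1\le f''\le\kappa$ and a point $\bar x$ with $f(\bar x)>0$ and $f_*/f(\bar x)=\nu$ such that the following holds. Every run with $B_k=f''(x_k)$, $\eta_k\ge\eta$ and $x_0$ sufficiently close to $\bar x$ fails.*

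*Proof.* Choose $\lambda\in(2,\kappa)$ so close to $\kappa$ that the strict inequalities in the hypotheses hold with $\lambda$ in place of $\kappa$. Put $a:=\lambda-1$ and

$$(z_0,z_1,z_2):=(1,a^{-2},a^{-1}),\qquad(b_0,b_1,b_2):=\Big(\frac\lambda{1+a^{-2}},1,1\Big).$$

Let $\zeta$ be smooth, odd and compactly supported, with $\zeta(t)=t$ near zero and $-(\kappa-\lambda)/a\le\zeta'\le1$. Such a function is obtained by following a short rise with a long, slow descent. For small $\varepsilon>0$, define an odd function $g$ by

$$g(x):=\lambda x-\sum_{i=0}^2(\lambda-b_i)\,\varepsilon\,\zeta\Big(\frac{x-z_i}\varepsilon\Big),\qquad x\ge0.$$

The three perturbations have disjoint supports away from zero, so $g$ is smooth and $1\le g'\le\kappa$. Let $f$ be the primitive of $g$ with $f(0)=\nu f(1)$, and take $\bar x=1$. By (2.3) we may assume $\gamma_2\delta_0=3$.

Near $z_i$ we have $g(x)=\lambda z_i+b_i(x-z_i)$. The Newton step therefore maps a neighborhood of $\pm z_i$ to the single point $\mp z_{i+1}$, with indices taken modulo 3. All these steps are shorter than 3.

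As $\varepsilon\to0$, the function $f$ tends uniformly to a quadratic with second derivative $\lambda$. We compute the limiting ratios, using $f_{l(k)}\ge f(1)$ at $z_1$ and $z_2$.

- At $z_0$, the classical ratio is $1-a^{-2}>\mu_2$.
- At $z_2$, we have $\widehat\eta_k\ge\eta/(\nu+(1-\nu)a^{-2})>1+\mu_1/(\lambda-2)$. Hence $\widehat r_k\ge(\widehat\eta_k-1)(\lambda-2)>\mu_1$.
- At $z_1$, the function value is lower than at $z_2$, so again $\widehat\eta_k>1$. Hence $\widehat r_k\ge(a^4-a^2)/\lambda=a^2(\lambda-2)>\mu_3$.

These strict inequalities persist for small $\varepsilon$. Once $\varepsilon$ is fixed, they also persist in the first three steps for $x_0$ close to 1, where $f(x_0)$ takes the place of $f(1)$.

The step from $z_0$ does not reduce the radius, the step from $z_1$ restores it to $\delta_0$, and the step from $z_2$ leaves it at least $\gamma_2\delta_0$. By induction all Newton steps are feasible and accepted, and $x_1,x_2,\dots$ is a cycle of period six. □

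For the parameters (4.1) and $\eta\le1/2$, condition (4.3) is automatic. Indeed, $\eta>\eta_*(\kappa,\nu)>1/Q$ gives $Q>2$, whence $1-1/Q>1/2$ and $Q(\kappa-2)>2(\sqrt2-1)>0.8$. The example also works with (4.2): multiplying $f$ by a large constant keeps the Newton steps and the ratios for given $\eta_k$, and forces $\eta_k=1/2$.

The equation $\eta_*(\kappa,0)=1/2$ has the root

$$\kappa_*=2.41423\ldots.$$

Consider Algorithm 1 with exact Hessians and the settings (4.1)–(4.2), applied to strongly convex functions with minimum value zero. By Theorems 3.6 and 4.1, it converges from every initial point if the condition number is below $\kappa_*$. Under any larger bound on the condition number, it can fail from an open set.

We turn to objectives that change sign. The next theorem holds for all parameters allowed in (S.0), and it shows that the hypothesis $f_*\ge0$ in Theorem 3.4(c) cannot be dropped.

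**Theorem 4.2.** *Let $\kappa>2$, $\varepsilon\in(0,1/2)$, and let $\{a_k\}_{k\ge1}\subset(0,1]$ be any sequence. There is a strongly convex $f\in\mathcal C^\infty(\mathbb R)$ with $\sup f''/\inf f''\le\kappa$ and $f_*<0$ such that every run with*

$$B_k=f''(x_k),\qquad\eta_k\ge a_k,\qquad\varepsilon\delta_0\le|x_0|\le(1-\varepsilon)\delta_0$$

*fails. In these runs $\widehat r_k\ge\mu_3$ for all $k$, and $f_k$ decreases strictly to zero.*

*Proof.* We may assume that $\{a_k\}$ is nonincreasing. Choose $\tau\in(0,1/2]$ and $T\ge2$ with

$$\frac{2+\tau}{1-\tau}\le\kappa,\qquad\frac{(1-\tau)^2T^2}{(T+2)^2}\ge\mu_3.$$

By (2.3) we may assume $\delta_0=\Delta:=(T+1)/\varepsilon$.

On $(0,\Delta]$ define the positive nondecreasing functions

$$\alpha(t):=a_j\ \ \text{for }2^{-j}\Delta<t\le2^{1-j}\Delta,\qquad\omega(t):=\frac{\tau\alpha(t)\min\{t,1\}^2}{2\Delta^3}.$$

Let $\chi(t)=e^{-1/t}$ for $t>0$ and $\chi(t)=0$ otherwise, and put

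$$h(t):=\sum_{j\ge1}2^{-j}\omega(2^{-j})\chi(t-2^{-j}).$$

This series and all its derivatives converge uniformly. The function $h$ is nondecreasing, vanishes for $t\le0$, is at most $\tau$, and satisfies $0<h\le\omega$ on $(0,\Delta]$.

Choose a smooth even function $w$ with $1\le w\le2+\tau$, $w=1$ outside $(-1,1)$, and $\int_0^1w=2$. Define the even function $f$ by

$$f''(x)=w(x)-h(|x|-1),\qquad f'(0)=0,\qquad f(1)=0.$$

Then $1-\tau\le f''\le2+\tau$ and $f_*<0$.

Let $0<t\le\Delta-3$ and $H(t):=\int_0^th\le th(t)$. Since $f'(1+t)=2+t-H(t)$, the Newton step takes $\pm(1+t)$ to $\mp(1+\psi(t))$, where

$$\psi(t)=\frac{(2+t)h(t)-H(t)}{1-h(t)},\qquad0<\psi(t)\le2\Delta\omega(t)\le\frac{\alpha(t)\min\{t,1\}^2}{2\Delta^2}.\tag{4.4}$$

This step has length at most $\Delta$. Its predicted reduction is at most $(2+t)^2/(2(1-\tau))\le\Delta^2$. We also have

$$f(1+t)\ge2t+\tfrac12(1-\tau)t^2,\qquad f(1+\psi(t))\le3\psi(t)\le2t.\tag{4.5}$$

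Write the Newton iterates as $|x_k|=1+t_k$. Then $T\le t_0\le\Delta-3$ and $0<t_k\le t_{k-1}/2$. By (4.5),

$$r_0\ge\frac{(1-\tau)^2t_0^2}{(t_0+2)^2}\ge\mu_3.$$

For $k\ge1$, the bound $t_{k-1}\le2^{1-k}\Delta$ gives $\alpha(t_{k-1})\le a_k$. Since $f'\ge2$ on $[1,\infty)$, we also have $f_{k-1}-f_k\ge t_{k-1}$. Thus (4.4) and (4.5) yield

$$\widehat R_k-f_{k+1}\ge a_k\frac{f_{k-1}(f_{k-1}-f_k)}{f_k}\ge\frac{2a_kt_{k-1}^2}{3t_k}\ge\frac43\Delta^2>p_k.$$

Hence the radius remains $\Delta$ and all Newton steps are accepted. It follows that $f_k\downarrow0$ while $|g_k|>2$. □

Finally, we consider the version tested in [10], which uses the compact limited memory BFGS formula [3] and Steihaug–Toint steps. For a strongly convex function of one variable, these steps are exact. After an accepted step, the secant equation forces

$$B_{k+1}=\frac{g_{k+1}-g_k}{x_{k+1}-x_k}.$$

Let $s$ be smooth, odd and nondecreasing, with $s=1$ on $[0.01,\infty)$, and put

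$$f(x):=\frac{x^2}2+5\int_0^xs(t)\,dt.\tag{4.6}$$

Then $f''\ge1$, $f''$ is bounded, and $f_*=0$. Up to scaling, this is the function of [2] with a narrower central piece.

**Theorem 4.3.** *Apply this version of Algorithm 1 to (4.6), with the settings (4.1)–(4.2) and $B_0=1$. If*

$$|x_0|\in10j+[0.01,\,4.96]\quad\text{for some integer }j\ge1,$$

*then $\widehat r_k\ge1$ and $|g_k|>5$ for all $k$. The iterates approach the four-cycle $u_*,-5,-u_*,5$, where $u_*=5\sqrt5-10$.*

*Proof.* For $|x|\ge0.01$ we have $f(x)=x^2/2+5|x|-c$, with a constant $c\in[0,0.05]$. By symmetry, let $x_0=10j+u$ with $u\in[0.01,4.96]$. We verify inductively that every ratio is at least one and every iterate has modulus at least $0.01$. It then follows that $\delta_k=10$, and that $\eta_k=1/2$ for $k\ge1$.

*The first $j$ steps.* Here $B_k=1$, $d_k=-10$, and the model is exact along the step. Hence $x_j=u$ and $B_j=1$.

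*Step $j$.* The trial point is $-5$, and $p_j=(u+5)^2/2<50$. Since $f_{l(j)}\ge f(10)\ge2f(5)>2f(u)$, we have $\widehat\eta_j\ge1$. Therefore

$$\widehat R_j-f(-5)\ge f(10)-f(5)=62.5>p_j.$$

*A step from $\mp5$, reached from $\pm u$ with $u\in[0.01,4.96]$.* The secant matrix is $(u+15)/(u+5)>1$. The trial point is $\mp U(u)$, where

$$U(u):=\frac{5(5-u)}{15+u}\in[0.01,\,5/3].$$

Along this step $f''=1<B_k$, so $r_k>1$. The next secant matrix equals 1.

*A step from $\mp v$, reached from $\mp5$, with $v\in[0.01,5/3]$.* The trial point is $\pm5$, and $p_k=(v+5)^2/2\le200/9$. Moreover,

$$\frac{f_{l(k)}}{f_k}\ge\frac{f(5)}{f(5/3)}\ge\frac{27}7,\qquad f(5)-f_k\ge\frac{250}9.$$

Consequently

$$\widehat R_k-f(5)\ge\Big(\frac{27}{14}-1\Big)\frac{250}9>\frac{200}9\ge p_k.$$

The last two types of step alternate forever. Since $|U'|\le4/9$ on $[0,5]$, the iterates of $U$ converge to its fixed point $u_*$. □

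The initial points in Theorem 4.3 have density $0.495$ on the real line. From each of them, the same algorithm converges on $f+K$ whenever the constant $K$ satisfies $|K|\ge f(x_0)$. This follows from Theorem 3.4(a) and (b), because the secant matrices lie in $[1,\sup f'']$.

## 5. Concluding Remarks

The examples satisfy the assumptions of [10] and have bounded level sets, so they contradict Theorems 3.8 and 3.9 of that paper. Two steps in its argument are not valid. Lemmas 3.3–3.5 there infer monotonicity along each of three index sets by comparing iterations $k$ and $k+1$, although $k+1$ may belong to another set. Also, Lemma 3.4(c) there uses $|f_{l(k)}/f_k|\to1$, which can be false when both values tend to zero, as in Theorem 4.2.

For uniformly positive definite models and $\gamma_2\gamma_3^N\ge1$, formula (3.7) gives the exact limit of the technique. Below that limit, every accepted step satisfies the maximum test (3.5) with some positive constant, even when $\widehat R_k>f_{l(k)}$. For nonnegative objectives, a constant parameter is safe for all $\kappa$ only when $\eta\le f_*/f_0$, and then $\widehat\eta_k$ never exceeds one. If a lower bound on $f$ is known, subtracting it and letting $\eta_k\to0$ gives a method that converges under (H0)–(H3) and still permits weights above one. We have not determined the exact critical condition number for limited memory BFGS matrices.
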